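# On the Distance from a Convex Cone to Purity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper cone $K$ in a Euclidean space of dimension $d\ge3$ is pure if it has only one critical angle. Seeger and Torki showed that purity is equivalent to constant width, constant opening angle, diametric completeness and the resolvant property. We replace these equivalences by two-sided inequalities that hold for every proper cone. The common yardstick is the angular gap $\mathrm{ag}(K)$, the difference between the largest and the smallest critical angle. The angular Hausdorff distance from $K$ to the pure cones lies between $\frac14\mathrm{ag}(K)$ and $\min\{1,\frac12\sqrt{d-1}\}\,\mathrm{ag}(K)$, and both constants are best possible in every dimension. We also find the best asymptotic upper constant at each prescribed angle, and an exact formula for the distance to the self-dual cones.

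**Keywords:** Convex cone, critical angle, angular gap, constant width, self-dual cone, stability.

**2020 Mathematics Subject Classification:** 52A20, 52A40, 52A55.

## 1. Introduction

Throughout, $E$ is a Euclidean space of dimension $d\ge3$ with unit sphere $S_E$. We write $\mathbb P(E)$ for the set of proper cones, that is, closed convex cones that are pointed and solid. The dual cone of $K$ is $K^*$, and $\angle(x,y)$ is the angle between two nonzero vectors. For $z\in S_E$, put
$$f_K(z):=\max_{x\in K\cap S_E}\angle(z,x),\qquad \angle(z,K):=\min_{x\in K\cap S_E}\angle(z,x).$$
One calls $f_K$ the *opening angle function* of $K$. Its minimum on $\Sigma_K:=\mathrm{bd}(K)\cap S_E$ is denoted by $\beta(K)$. For noncollinear unit vectors $x,y$, let $x\ominus y$ be the normalization of $x-\langle x,y\rangle y$.

**Definition 1.1.** Let $K\in\mathbb P(E)$. Two distinct vectors $u,v\in K\cap S_E$ form a *critical pair* if $v\ominus u$ and $u\ominus v$ belong to $K^*$. In that case $\angle(u,v)$ is a *critical angle*. The largest and smallest critical angles are denoted by $\theta_{\max}(K)$ and $\theta_{\min}(K)$, and the critical pairs attaining them are called *antipodal* and *minor*, respectively. The *angular gap* is
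$$\mathrm{ag}(K):=\theta_{\max}(K)-\theta_{\min}(K),$$
and $K$ is *pure* if $\mathrm{ag}(K)=0$.

The number $\theta_{\max}(K)$ is the angular diameter of $K\cap S_E$. Iusem and Seeger [8] proved that
$$\theta_{\min}(K)+\theta_{\max}(K^*)=\pi. \tag{1}$$
In particular, $\mathrm{ag}(K^*)=\mathrm{ag}(K)$. Revolution cones are pure, and self-dual cones are pure with angle $\pi/2$. Our starting point is the main result of [12], whose labels we keep.

**Theorem 1.2** (Seeger and Torki [12, Theorem 1.10]). *A cone $K\in\mathbb P(E)$ is pure if and only if it satisfies any one of the following conditions.*

- $\mathfrak c_6$. *The oriented distance to $K^*$ takes a single value on $\Sigma_K$.*
- $\mathfrak c_7$. *Constant width: $\pi-f_{K^*}$ is constant on $\Sigma_{K^*}$.*
- $\mathfrak c_8$. *Constant opening angle: $f_K$ is constant on $\Sigma_K$.*
- $\mathfrak c_9$. *Antipodal mate property: each $u\in\Sigma_K$ belongs to an antipodal pair.*
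- $\mathfrak c_{10}$. *Resolvant property: the antipodal mates of each $u\in\Sigma_K$ are exactly the vectors*
$$\cos[\theta_{\max}(K)]\,u+\sin[\theta_{\max}(K)]\,a\qquad\text{with } a\in K^*\cap S_E,\ a\perp u. \tag{2}$$
- $\mathfrak c_{11}$. *Diametric completeness: $f_K>\theta_{\max}(K)$ on $S_E\setminus K$.*
- $\mathfrak c_{12}$. *Full antipodality range: the planes spanned by antipodal pairs cover $E$.*

Part of this theorem comes from [11]. Several of the equivalences also appear, in the language of spherical convex bodies, in the work of Dekster [4], Lassak and Musielak [10], Han and Wu [6], and Lassak [9]. All these results concern exact constancy. Böröczky and Sagmeister [2, 3] have stability theorems on the sphere, but there a volume deficit controls the distance to one extremal shape, a Reuleaux triangle or a ball. We know of no earlier sharp estimate for the distance to the whole class of pure cones.

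### 1.1. Aim of this work

We ask how far a cone is from being pure when the conditions of Theorem 1.2 hold only approximately. Cones are compared in the angular Hausdorff metric
$$\delta(K,Q):=\max\{\mathrm{ex}(K,Q),\mathrm{ex}(Q,K)\},\qquad \mathrm{ex}(K,Q):=\max_{x\in K\cap S_E}\angle(x,Q).$$
We use four measures of defect:
$$\begin{aligned}
\mathrm{dp}(K)&:=\inf\{\delta(K,P): P\in\mathbb P(E)\text{ pure}\},\\
\mathrm{osc}(K)&:=\theta_{\max}(K)-\beta(K),\\
\mathrm{com}(K)&:=\max\{\angle(z,K): z\in S_E,\ f_K(z)\le\theta_{\max}(K)\},\\
\mathrm{res}(K)&:=\max\{\angle(q,K): q\text{ is of the form (2) with }u\in\Sigma_K\}.
\end{aligned}$$
The first is the distance to purity. The second is the oscillation of $f_K$ on $\Sigma_K$, and it measures the failure of $\mathfrak c_8$ and $\mathfrak c_9$. It does the same for $\mathfrak c_6$, because the oriented distance to $K^*$ equals $-\cos f_K$ on $S_E$, cf. [12, (11)]. The numbers $\mathrm{osc}(K^*)$, $\mathrm{res}(K)$ and $\mathrm{com}(K)$ vanish exactly when $\mathfrak c_7$, $\mathfrak c_{10}$ and $\mathfrak c_{11}$ hold, respectively.

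**Theorem 1.3.** *Let $C_d:=\min\{1,\frac12\sqrt{d-1}\}$. Every $K\in\mathbb P(E)$ satisfies:*

(a) $\frac14\,\mathrm{ag}(K)\le \mathrm{dp}(K)\le C_d\,\mathrm{ag}(K)$;

(b) $\frac1{4\sqrt d}\,\mathrm{ag}(K)\le\mathrm{osc}(K)\le\mathrm{ag}(K)$, *and the same bounds hold for* $\mathrm{osc}(K^*)$;

(c) $\frac12\,\mathrm{ag}(K)\le\mathrm{com}(K)\le\mathrm{ag}(K)$;

(d) $\frac12\,\mathrm{ag}(K)\le\mathrm{res}(K)\le\pi\,[\mathrm{ag}(K)/2]^{1/2}$.

*For each $d\ge3$, both constants in* (a) *are best possible. The number $4\sqrt d$ in* (b) *cannot be replaced by one smaller than $\sqrt{d-1}$, and the exponent $1/2$ in* (d) *cannot be increased.*

Thus $C_3=1/\sqrt2$, $C_4=\sqrt3/2$, and $C_d=1$ for $d\ge5$. The upper bound in (b) is already in [12, Proposition 2.6]. The equivalence of purity with $\mathfrak c_6,\dots,\mathfrak c_{11}$ is the case of zero defect, and our proofs do not use Theorem 1.2. Condition $\mathfrak c_{12}$ is discussed in Remark 2.4.

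The upper bound in (a) comes from a finer result. For $0<\theta<\pi$, let
$$\kappa_d(\theta):=\frac12\left[\frac{(d-1)(1+|\cos\theta|)}{1+(d-1)|\cos\theta|}\right]^{1/2}.$$
Note that $\frac12<\kappa_d(\theta)\le\kappa_d(\pi/2)=\frac12\sqrt{d-1}$.

**Theorem 1.4.** *Every $K\in\mathbb P(E)$ satisfies*
$$\mathrm{dp}(K)\le\min\left\{\mathrm{ag}(K),\ \int_{\theta_{\min}(K)}^{\theta_{\max}(K)}\kappa_d(\theta)\,d\theta\right\}. \tag{3}$$
*For each $\theta\in(0,\pi)$ there are nonpure cones $K_k\in\mathbb P(E)$ whose extreme critical angles both tend to $\theta$ and for which*
$$\frac{\mathrm{dp}(K_k)}{\mathrm{ag}(K_k)}\longrightarrow\min\{1,\kappa_d(\theta)\}.$$

In flat space, an estimate with constant 1 follows easily by enlarging a body to a complete one. That classical device is part of our proof, but on the sphere we have it only for diameters up to $\pi/2$. When $\theta_{\min}(K)<\pi/2<\theta_{\max}(K)$, it applies neither to $K$ nor to $K^*$. We settle this case by an exact formula, in the spirit of the one obtained in [7] for the distance to the unpointed cones.

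**Theorem 1.5.** *Every $K\in\mathbb P(E)$ satisfies*
$$\min_{Q=Q^*}\delta(K,Q)=\frac12\max\left\{\theta_{\max}(K)-\frac\pi2,\ \frac\pi2-\theta_{\min}(K)\right\}=\frac12\,\delta(K,K^*).$$

The proofs are distributed over the next sections and assembled in Section 8. When a single cone $K$ is under discussion, we abbreviate
$$D:=\theta_{\max}(K),\qquad w:=\theta_{\min}(K),\qquad \beta:=\beta(K).$$
Diameters of subsets of $S_E$ are always angular.

## 2. Some tools from angular analysis

Let $\Pi_Q$ be the metric projection onto a closed convex cone $Q$. Moreau's theorem gives the orthogonal decomposition $z=\Pi_Q(z)-\Pi_{Q^*}(-z)$. The first lemma is standard. Its part (b) is a form of the Walkup–Wets isometry theorem [13].

**Lemma 2.1.** *Let $K,Q\in\mathbb P(E)$, $z\in S_E$, and $0\le\varepsilon<\pi/2$.*

(a) *$\angle(z,Q)\le\varepsilon$ if and only if $\langle z,a\rangle\ge-\sin\varepsilon$ for all $a\in Q^*\cap S_E$.*

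(b) *$\mathrm{ex}(K,Q)\le\varepsilon$ if and only if $\mathrm{ex}(Q^*,K^*)\le\varepsilon$.*

(c) *The functions $\theta_{\max}$ and $\theta_{\min}$ are 2-Lipschitz with respect to $\delta$.*

*Proof.* Both conditions in (a) say that $\mathrm{dist}(z,Q)=\|\Pi_{Q^*}(-z)\|$ is at most $\sin\varepsilon$. Part (b) follows from (a). The assertion on $\theta_{\max}$ is the triangle inequality. The one on $\theta_{\min}$ follows from (1) and (b) if $\delta(K,Q)<\pi/2$, and is trivial otherwise. □

**Lemma 2.2.** *Let $\{u,v\}$ be a minor pair of $K\in\mathbb P(E)$. Put $a:=v\ominus u$ and $z_\ell:=(\cos\ell)u+(\sin\ell)a$. Then*
$$f_K(z_\ell)\le\ell\quad\text{for }\tfrac\pi2\le\ell\le\pi,\qquad \angle(z_\ell,K)\ge\min\{\ell-w,\tfrac\pi2\}\quad\text{for }w\le\ell\le\pi.$$

*Proof.* The vectors $a=z_{\pi/2}$ and $b:=u\ominus v=z_{w-\pi/2}$ belong to $K^*$, so $f_K\le\pi/2$ at both. The triangle inequality through $a$ gives the first bound. If $\ell-w\le\pi/2$, then $\angle(z_\ell,b)=\pi/2+\ell-w$, which gives the second. If $\ell-w>\pi/2$, then $-z_\ell\in\mathrm{cone}\{a,b\}\subseteq K^*$, so $\angle(z_\ell,K)\ge\pi/2$. □

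**Lemma 2.3.** *Let $K\in\mathbb P(E)$ and $z\in S_E\setminus(K\cup-K)$. Then*
$$f_K(z)\ge\angle(z,K)+w.$$

*Proof.* Put $t:=\angle(z,K)$ and $\varphi:=f_K(z)$, so that $0<t<\varphi<\pi$. Changing $z$ into $-z$ changes $(t,\varphi)$ into $(\pi-\varphi,\pi-t)$. Hence we may assume that $t<\pi/2$. The normalization $a$ of $\Pi_K(z)-z$ belongs to $K^*$, and $\angle(a,z)=\pi/2+t$.

If $\varphi\ge\pi/2$, Lemma 2.1(a) yields $b\in K^*\cap S_E$ with $\angle(z,b)\le\varphi-\pi/2$. If $\varphi<\pi/2$, prolong the arc from $a$ to $z$ by the angle $\pi/2-\varphi$. Its new endpoint $b$ satisfies $f_K(b)\le\pi/2$, so $b\in K^*$. In both cases $\angle(a,b)\ge\pi+t-\varphi$, whereas (1) gives $\angle(a,b)\le\pi-w$. □

Letting $z$ tend to a point of $\Sigma_K$, we recover the inequality $\beta\ge w$ of [12, Proposition 2.6].

**Remark 2.4.** For $z\in S_E\setminus(K\cup-K)$, the number $D-f_K(z)+\angle(z,K)$ is nonnegative by the triangle inequality. By the equality case, it vanishes exactly when $z$ lies in the plane of an antipodal pair. It therefore measures the failure of $\mathfrak c_{12}$ at $z$. Its maximum over such $z$ equals $\mathrm{ag}(K)$. Indeed, Lemma 2.3 gives the upper bound. By Lemma 2.2, the bound is attained at $z_{\pi/2}$ if $w<\pi/2$, and at $z_\ell$ with $\ell$ slightly larger than $w$ otherwise.

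The last tool is the spherical Jung theorem, cf. Dekster [5]. For $0<\theta\le\pi/2$, define $R_d(\theta)\in(0,\pi/2)$ by
$$\cos^2R_d(\theta)=\cos\theta+\frac{1-\cos\theta}{d}.$$
Thus $\sin R_d(\theta)$ is proportional to $\sin(\theta/2)$, and differentiation gives $R_d'=\kappa_d$. By concavity of the square root,
$$\cos R_d(\theta)\ge\cos\theta+\frac{1-\cos\theta}{\sqrt d}. \tag{4}$$
In particular, $R_d(\theta)<\theta$.

**Lemma 2.5.** *Let $X\subseteq S_E$ be nonempty and compact, of diameter at most $\theta\in(0,\pi/2]$. The convex cone generated by $X$ contains a unit vector $m$ such that $\angle(m,x)\le R_d(\theta)$ for all $x\in X$.*

*Proof.* Let $y$ be the point of least norm in $\mathrm{conv}(X)$. It is nonzero because the vectors of $X$ have nonnegative inner products, and $\langle x,y\rangle\ge\|y\|^2$ for $x\in X$. Carathéodory's theorem, applied in this supporting hyperplane, writes $y$ as a convex combination $\sum_{i=1}^d\lambda_ix_i$ of points of $X$. Hence
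$$\|y\|^2\ge\cos\theta+(1-\cos\theta)\sum_i\lambda_i^2\ge\cos^2R_d(\theta).$$
Take $m:=y/\|y\|$. □

We call such a vector $m$ a *Jung center* of $X$.

## 3. On the minimum opening angle

The next proposition complements $\beta\ge w$ with an estimate in the opposite direction. It does not involve the dimension.

**Proposition 3.1.** *Let $K\in\mathbb P(E)$.*

(a) *If $w\ge\pi/2$, then $\beta=w$.*

(b) *If $w<\pi/2$, then $\beta<\pi/2$, every $z\in S_E$ with $f_K(z)\le\beta$ belongs to $K$, and*
$$\cos[\theta_{\max}(K)]\,\cos[\theta_{\min}(K)]\le\cos^2[\beta(K)]. \tag{5}$$

*In particular, $\beta=D$ implies that $K$ is pure.*

*Proof.* Let $\{u,v\}$ be a minor pair, and put $a:=v\ominus u$ and $b:=u\ominus v$. If $w\ge\pi/2$, Lemma 2.2 gives $f_K(v)\le w$. Since $v\in\Sigma_K$, this proves (a).

Let $w<\pi/2$. Consider any $z\in S_E\setminus K$ with $f_K(z)<\pi/2$, and let $p:=\Pi_K(z)$. Since $p-z\in K^*$,
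$$\langle p,x\rangle\ge\langle z,x\rangle\ge\cos f_K(z)>0\qquad\text{for all }x\in K\cap S_E.$$
As $0<\|p\|<1$ and $p\in\mathrm{bd}(K)$, we get $\beta\le f_K(p/\|p\|)<f_K(z)$. Such vectors $z$ exist: $a\notin K$ by Lemma 2.2, so any unit vector of $\mathrm{int}(K^*)$ close to $a$ will do. This proves the first two assertions of (b). By continuity, $f_K\ge\beta$ on $S_E\setminus\mathrm{int}(K)$, and in particular on the unit vectors of $a^\perp$ and $b^\perp$.

Let $H:=\mathrm{conv}(K\cap S_E)$. Choose $x\in H$ whose orthogonal projection $x'$ onto $a^\perp$ has least norm. If $x'\ne0$, then $z:=x'/\|x'\|$ satisfies $\langle z,\cdot\rangle\ge\|x'\|$ on $H$. Hence $\|x'\|\le\cos\beta$ in any case. Similarly, some $y\in H$ has a projection $y'$ onto $b^\perp$ with $\|y'\|\le\cos\beta$. Write
$$x=\lambda_1u+\lambda_2v+x'',\qquad y=\mu_1u+\mu_2v+y'',$$
with $x'',y''$ orthogonal to $u$ and $v$. The four coefficients are nonnegative because $a,b\in K^*$. With $k:=\cos w\in(0,1)$, expansion gives
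$$\langle x,u\rangle\langle y,v\rangle-k\langle x-x'',y-y''\rangle=(1-k^2)\lambda_1\mu_2\ge0.$$
Moreover, $x'=\langle x,u\rangle u+x''$ and $y'=\langle y,v\rangle v+y''$. Therefore
$$k\cos D\le k\langle x,y\rangle\le\langle x,u\rangle\langle y,v\rangle+\|x''\|\|y''\|\le\|x'\|\|y'\|\le\cos^2\beta.\qquad\square$$

We can now give a short proof of the known completion theorem. See [2, 9] for $\theta<\pi/2$, and Barker and Foran [1] for $\theta=\pi/2$.

**Lemma 3.2.** *Let $X\subseteq S_E$ be nonempty, of diameter at most $\theta\in(0,\pi/2]$. Then $X$ is contained in a pure cone $P$ with angle $\theta$. If $\theta=\pi/2$, then $P$ is self-dual.*

*Proof.* By Zorn's lemma, $X$ is contained in a maximal set $Y\subseteq S_E$ of diameter at most $\theta$. By maximality, the closed convex cone
$$P:=\{z\in E:\langle z,y\rangle\ge\|z\|\cos\theta\ \text{ for all }y\in Y\} \tag{6}$$
satisfies $P\cap S_E=Y$. So $P$ is pointed, and a Jung center of $Y$ is an interior point. By (6), $f_P=\theta$ on $\Sigma_P$. Hence $P$ is pure by Proposition 3.1. For $\theta=\pi/2$, formula (6) reads $P=P^*$. □

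**Example 3.3.** For $d\ge4$, equality in (5) occurs for nonpure cones. Take numbers $0<w_0<D_0<\pi/2$ and define $r\in(0,\pi/2)$ by $\cos^2r\cos w_0=\cos D_0$. Suppose that $2r\le D_0$, which is the case if $w_0$ is close to $D_0$.

Let $u,v$ be unit vectors at angle $w_0$, and let $e_1,e_2$ be orthonormal vectors orthogonal to both. Put $a:=v\ominus u$, $b:=u\ominus v$, and $L:=(\mathrm{cone}\{a,b\})^*$. The four vectors
$$(\cos r)v\pm(\sin r)e_1,\qquad(\cos r)u\pm(\sin r)e_2$$
form a subset of $L$ of diameter $D_0$. Extend it to a maximal set $Y\subseteq L\cap S_E$ of that diameter. As in Lemma 3.2, $Y$ generates a proper cone $K$, namely the intersection of $L$ with the cone (6) for $\theta=D_0$.

A point $z\in\Sigma_K$ either satisfies $f_K(z)=D_0$ or lies in $a^\perp\cup b^\perp$. In the latter case, its inner product with one of the four vectors is at most $\cos r\cos w_0$. Also, $\theta_{\min}(K)\le w_0$ by (1). Hence
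$$\cos^2\beta(K)\le\cos D_0\cos w_0\le\cos D_0\cos\theta_{\min}(K),$$
and (5) forces equality throughout. □

## 4. On the distance to the self-dual cones

We want to lower an obtuse maximal angle to $\pi/2$ while moving the cone by only half of the excess. The following lemma performs one small step, and it is asymptotically lossless as $t\to1$.

**Lemma 4.1.** *Let $0<\alpha<\pi/2$, and let $C$ be a nonzero closed convex cone such that*
$$\langle x,y\rangle\ge-(\sin\alpha)\|x\|\|y\|\qquad\text{for all }x,y\in C. \tag{7}$$
*Let $t\in(0,1)$ satisfy $(1-t)\tan\alpha<1$. Then there is a nonzero closed convex cone $C'\subseteq C$ that satisfies* (7) *with $t^2\sin\alpha$ in place of $\sin\alpha$, and*
$$\mathrm{ex}(C,C')\le\arcsin[(1-t)\tan\alpha].$$

*Proof.* Put $\sigma:=\sin\alpha$ and $p(y):=\Pi_C(-y)$. Moreau's theorem gives
$$p(y)\in C,\qquad y+p(y)\in C^*,\qquad\langle y,p(y)\rangle=-\|p(y)\|^2.$$
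The last identity and (7) imply that $\|p(y)\|\le\sigma\|y\|$ for $y\in C$. Define
$$C':=\{z\in C:\langle z,\,y+t\,p(y)\rangle\ge0\ \text{ for all }y\in C\}.$$
Let $z,z'$ be unit vectors of $C'$. The choice $y=p(z)$ yields
$$\|p(z)\|^2\le t\langle z,p(p(z))\rangle\le t\sigma\|p(z)\|,$$
so $\|p(z)\|\le t\sigma$. The choice $y=z$, tested against $z'$, then yields
$$\langle z',z\rangle\ge-t\|p(z)\|\ge-t^2\sigma.$$

It remains to estimate the excess. The dual cone of $C'$ is the closure of the set of vectors
$$g=a+y+tx,\qquad a\in C^*,\quad y=\sum_iy_i,\quad x=\sum_ip(y_i),$$
where $(y_i)$ is a finite family in $C$. Here $x,y\in C$ and $x+y\in C^*$. For $z\in C\cap S_E$, the identity $g=a+t(x+y)+(1-t)y$ gives
$$\langle z,g\rangle\ge-(1-t)\sigma\|y\|.$$
On the other hand, $\langle a,y+tx\rangle\ge0$, so
$$\|g\|^2\ge\|y+tx\|^2\ge\|y\|^2-2t\sigma\|x\|\|y\|+t^2\|x\|^2\ge(1-\sigma^2)\|y\|^2.$$
Hence $\langle z,g\rangle\ge-(1-t)(\tan\alpha)\|g\|$ for all $g\in(C')^*$. By Moreau's theorem, $\mathrm{dist}(z,C')\le(1-t)\tan\alpha<1$. This shows that $C'\neq\{0\}$ and proves the bound. □

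**Proposition 4.2.** *Let $C$ be a nonzero closed convex cone satisfying* (7) *with $0\le\alpha<\pi/2$. Then there is a compact set $Y\subseteq C\cap S_E$ of diameter at most $\pi/2$ such that every point of $C\cap S_E$ is within angle $\alpha/2$ of $Y$.*

*Proof.* The case $\alpha=0$ is trivial. Otherwise fix $t<1$ close to 1, and define acute angles $\alpha_k,\varepsilon_k$ by
$$\sin\alpha_k=t^{2k}\sin\alpha,\qquad\sin\varepsilon_k=(1-t)\tan\alpha_k.$$
Iterating Lemma 4.1 gives cones $C=C^{(0)}\supseteq C^{(1)}\supseteq\cdots$ such that $C^{(k)}$ satisfies (7) with $\alpha_k$, and $\mathrm{ex}(C^{(k)},C^{(k+1)})\le\varepsilon_k$. We have
$$\alpha_k-\alpha_{k+1}\ge\frac{(1-t^2)\sin\alpha_k}{\cos\alpha_{k+1}},\qquad\frac{\cos^2\alpha_{k+1}}{\cos^2\alpha_k}\le1+(1-t^4)\tan^2\alpha.$$
Consequently, $\varepsilon_k\le\lambda(t)(\alpha_k-\alpha_{k+1})$ for all $k$, where
$$\lambda(t):=\frac{\varepsilon_0}{\sin\varepsilon_0}\cdot\frac{[1+(1-t^4)\tan^2\alpha]^{1/2}}{1+t}.$$
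Summation gives $\mathrm{ex}(C,C^{(k)})\le\lambda(t)\alpha$.

The set $Y_t:=\bigcap_kC^{(k)}\cap S_E$ has diameter at most $\pi/2$. By compactness, every point of $C\cap S_E$ is within angle $\lambda(t)\alpha$ of it. Finally, $\lambda(t)\to1/2$ as $t\to1$. Take for $Y$ the Hausdorff limit of a convergent sequence of sets $Y_t$ with $t\to1$. □

*Proof of Theorem 1.5.* Put $\alpha:=\max\{D-\pi/2,\ \pi/2-w\}\in[0,\pi/2)$. Lemma 2.1(a) and (1) show that $\delta(K,K^*)=\alpha$. Lemma 2.1(c) shows that $\delta(K,Q)\ge\alpha/2$ for every self-dual cone $Q$.

Let $C:=K+K^*$. For $x\in K$ and $a\in K^*$ one has $\|x+a\|^2\ge\|x\|^2+\|a\|^2$, so $C$ is closed. Both $K$ and $K^*$ satisfy (7). So does $C$, since for $x,x'\in K$ and $a,a'\in K^*$,
$$\langle x+a,x'+a'\rangle\ge-(\sin\alpha)\big(\|x\|\|x'\|+\|a\|\|a'\|\big)\ge-(\sin\alpha)\|x+a\|\|x'+a'\|.$$
Take $Y$ from Proposition 4.2 and a self-dual cone $Q\supseteq Y$ from Lemma 3.2. Then $\mathrm{ex}(K,Q)\le\alpha/2$ and $\mathrm{ex}(K^*,Q)\le\alpha/2$. By Lemma 2.1(b), the second inequality means that $\mathrm{ex}(Q,K)\le\alpha/2$. □

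## 5. On the distance to the pure cones

For an acute cone, we first contract towards a Jung center and then complete.

**Lemma 5.1.** *Let $K\in\mathbb P(E)$ and $w\le\theta\le D\le\pi/2$. Then there is a pure cone $P$ with angle $\theta$ such that*
$$\delta(K,P)\le R_d(D)-R_d(\theta)+\theta-w.$$

*Proof.* Put $R:=R_d(D)$, $\varepsilon:=R-R_d(\theta)$, and
$$N:=\frac{\sin R}{\sin R_d(\theta)}=\frac{\sin(D/2)}{\sin(\theta/2)}\ge1.$$
Let $m$ be a Jung center of $K\cap S_E$, and choose $t\ge0$ with $1+2t\cos R+t^2=N^2$. For $x\in K\cap S_E$ we have $\|x+tm\|\ge N$. Define $Tx:=(x+tm)/\|x+tm\|$. For $x,y\in K\cap S_E$,
$$\|Tx-Ty\|^2=\frac{\|x-y\|^2-(\|x+tm\|-\|y+tm\|)^2}{\|x+tm\|\,\|y+tm\|}\le\frac{4\sin^2(D/2)}{N^2}=4\sin^2\frac\theta2.$$
So the image of $T$ has diameter at most $\theta$.

With $r:=\angle(x,m)\le R$, we have
$$\tan\angle(x,Tx)=\frac{t\sin r}{1+t\cos r},$$
which is nondecreasing in $r$. At $r=R$ one has $\sin\angle(Tx,m)=(\sin R)/N=\sin R_d(\theta)$. Hence $\angle(x,Tx)\le\varepsilon$ for all $x\in K\cap S_E$.

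By Lemma 3.2, the image of $T$ lies in a pure cone $P$ with angle $\theta$. Then $\mathrm{ex}(K,P)\le\varepsilon$. A unit vector $z\in P\setminus K$ satisfies $f_K(z)\le\theta+\varepsilon<\pi$. So $z\notin-K$, and Lemma 2.3 gives $\angle(z,K)\le\theta+\varepsilon-w$. □

**Proposition 5.2.** *Every $K\in\mathbb P(E)$ satisfies* (3) *and $\mathrm{dp}(K)\ge\frac14\mathrm{ag}(K)$.*

*Proof.* The lower bound holds because $\mathrm{ag}$ is 4-Lipschitz by Lemma 2.1(c). For (3) there are three cases.

If $D\le\pi/2$, apply Lemma 5.1 with $\theta=D$ and with $\theta=w$, and recall that $R_d'=\kappa_d$.

If $w\ge\pi/2$, apply the first case to $K^*$. The resulting bound is less than $\pi/2$, so Lemma 2.1(b) transfers it to $K$. Here we use (1) and the symmetry $\kappa_d(\pi-\theta)=\kappa_d(\theta)$.

If $w<\pi/2<D$, Theorem 1.5 gives $\mathrm{dp}(K)\le\frac12\mathrm{ag}(K)$. This suffices because $\kappa_d>1/2$. □

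**Example 5.3.** For $0<\varphi<\psi<\pi/2$, consider the ellipsoidal cone
$$K:=\left\{x\in\mathbb R^d:\big[x_1^2\cot^2\psi+(x_2^2+\dots+x_{d-1}^2)\cot^2\varphi\big]^{1/2}\le x_d\right\}.$$
We have $\theta_{\max}(K)=2\psi$ and $\theta_{\max}(K^*)=\pi-2\varphi$, so $\mathrm{ag}(K)=2(\psi-\varphi)$. The cone $K$ lies between the coaxial revolution cones of half-apertures $\varphi$ and $\psi$. The one of half-aperture $(\varphi+\psi)/2$ is therefore within distance $(\psi-\varphi)/2$ of $K$. Thus $\mathrm{dp}(K)=\frac14\mathrm{ag}(K)$. □

## 6. Comparing the other defects with the angular gap

**Proposition 6.1.** *The inequalities in Theorem* 1.3(c) *and* (d) *hold.*

*Proof.* The vector $z_D$ of Lemma 2.2 is of the form (2), and
$$\angle(z_D,K)\ge\min\{D-w,\pi/2\}\ge(D-w)/2.$$
This gives the lower bound in (d). It also gives the lower bound in (c) when $D\ge\pi/2$, because then $f_K(z_D)\le D$.

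If $D<\pi/2$, take a pure cone $P\supseteq K$ with angle $D$. Since $f_K\le D$ on $P\cap S_E$, we have $\delta(K,P)\le\mathrm{com}(K)$. Lemma 2.1(c) then gives $D-w\le2\,\mathrm{com}(K)$. The upper bound in (c) is immediate from Lemma 2.3.

For the upper bound in (d), let $q=(\cos D)u+(\sin D)a$ be as in (2). For $0<t<t_0:=\min\{\pi/2,\pi-D\}$, put $z:=(\cos t)u-(\sin t)a$. Then $\angle(z,K)=t$ and $f_K(z)\le t+D<\pi$. By Lemma 2.3, some $y\in K\cap S_E$ satisfies $\angle(z,y)\ge w+t$. Since $(\sin t)q=\sin(D+t)u-(\sin D)z$,
$$(\sin t)\langle q,y\rangle\ge\sin(D+t)\cos D-\sin D\cos(w+t)\ge\sin t-(D-w)\sin D.$$
Let $t\to t_0$ and note that $\sin t_0\ge\sin D$. We obtain $1-\cos\angle(q,K)\le D-w$. To conclude, use $1-\cos r\ge2r^2/\pi^2$ on $[0,\pi]$. □

**Proposition 6.2.** *The inequalities in Theorem* 1.3(b) *hold.*

*Proof.* Since $\mathrm{ag}(K^*)=\mathrm{ag}(K)$, it suffices to treat $K$. The upper bound is $\beta\ge w$. For the lower bound, Proposition 3.1 allows us to assume that $w\le\beta<\pi/2$.

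We shall use the following observation. Let $z,m\in S_E$ with $\psi:=\angle(z,m)\le\pi/2$, and let $0\le t\le1$. Then
$$(1-t)\cos f_K(z)+t\cos f_K(m)\ge\cos\beta\quad\Longrightarrow\quad\angle(z,K)\le2t\tan(\psi/2). \tag{8}$$
Indeed, $x_t:=(1-t)z+tm$ has norm at most 1, so the hypothesis gives $f_K(x_t/\|x_t\|)\le\beta$. Thus $x_t\in K$ by Proposition 3.1(b). The angular speed of $\tau\mapsto x_\tau$ on $[0,1]$ is $(\sin\psi)/\|x_\tau\|^2\le2\tan(\psi/2)$, which proves (8).

*Case $D\le\pi/2$.* Put $t:=\sqrt d\,\mathrm{osc}(K)\cot(D/2)$. If $t>1$, then
$$\mathrm{ag}(K)<2\tan(D/2)<2\sqrt d\,\mathrm{osc}(K).$$
Otherwise, let $m\in K$ be a Jung center of $K\cap S_E$, and let $z\in S_E$ satisfy $f_K(z)\le D$. Then $\psi\le D$, and (4) gives
$$(1-t)\cos f_K(z)+t\cos f_K(m)\ge\cos D+\mathrm{osc}(K)\sin D\ge\cos\beta.$$
By (8), $\mathrm{com}(K)\le2\sqrt d\,\mathrm{osc}(K)$. Now apply Theorem 1.3(c).

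*Case $D=\pi/2+\alpha$ with $\alpha>0$.* Put $\sigma:=\pi/2-\beta>0$, so that $\mathrm{osc}(K)=\alpha+\sigma$. If $\alpha\ge1/\sqrt d$, the claim follows from $\mathrm{ag}(K)<\pi$. Otherwise, apply Proposition 4.2 to $K$, and let $m\in K$ be a Jung center of the resulting set $Y$. Then
$$\cos f_K(m)\ge\frac1{\sqrt d}-\frac\alpha2\ge\frac1{2\sqrt d}.$$
Take $z:=z_{\pi/2}\in K^*$ from Lemma 2.2, and $t:=2\sqrt d\,\sigma$. If $t\le1$, then (8) gives $\pi/2-w\le\angle(z,K)\le2t$. If $t>1$, the inequality $\pi/2-w\le2t$ is trivial. Hence $\mathrm{ag}(K)\le\alpha+4\sqrt d\,\sigma\le4\sqrt d\,\mathrm{osc}(K)$. □

**Example 6.3.** Let $e_1,\dots,e_d$ be an orthonormal basis. For $\varepsilon>0$, put
$$K_\varepsilon:=\mathrm{cone}\{e_1,\dots,e_{d-1},\ e_1+\dots+e_{d-1}+\varepsilon e_d\}.$$
Its maximal angle is $\pi/2$. Its dual contains $e_d$ and $\varepsilon e_1-e_d$, so $\mathrm{ag}(K_\varepsilon)\to\pi/2$ as $\varepsilon\to0$. Every unit vector has inner product at most $(d-1)^{-1/2}$ with one of $e_1,\dots,e_{d-1}$. Therefore
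$$\mathrm{osc}(K_\varepsilon)\le\arcsin\frac1{\sqrt{d-1}}\le\frac{\pi}{2\sqrt{d-1}},$$
and the ratio $\mathrm{ag}(K_\varepsilon)/\mathrm{osc}(K_\varepsilon)$ has lower limit at least $\sqrt{d-1}$. □

## 7. On cones that are asymptotically farthest from purity

The extremal cones are obtained by completing an equiangular simplicial cone and cutting off a thin cap opposite each generator. The positions of the caps are determined by weights, which play the role of a stress in rigidity theory.

**Proposition 7.1.** *Let $0<\theta<\pi/2$ and $\kappa:=\min\{1,\kappa_d(\theta)\}$. For small $\eta>0$ there are cones $K_\eta\in\mathbb P(E)$ with $\theta_{\max}(K_\eta)=\theta$ such that, as $\eta\to0$,*
$$\mathrm{ag}(K_\eta)\le\eta+o(\eta),\qquad\mathrm{dp}(K_\eta)\ge\kappa\eta-O(\eta^2).$$

*Proof.* **Step 1: the weights.** Put $c:=\cos\theta$ and $s:=\sin\theta$. Let $v_1,\dots,v_d$ be unit vectors with pairwise inner products $c$. They form a basis of $E$. For fixed $i$, the vectors $t_{ij}:=v_j\ominus v_i$, $j\ne i$, form a basis of $v_i^\perp$, with pairwise inner products $c/(1+c)$.

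Given weights $\omega_{ij}=\omega_{ji}>0$, put $F_i:=\sum_{j\ne i}\omega_{ij}t_{ij}$. If all weights equal 1, then
$$\|F_i\|^2=\frac{(d-1)(1+(d-1)c)}{1+c},$$
and the ratio $\sum_{i<j}\omega_{ij}\big/\sum_i\|F_i\|$ equals $\kappa_d(\theta)$. If $\omega_{12}=1$ and the other weights tend to 0, this ratio tends to $1/2$. By continuity, we can fix positive weights such that
$$\sum_{i<j}\omega_{ij}=\kappa\sum_i\|F_i\|. \tag{9}$$
Put $\xi_i:=F_i/\|F_i\|=\sum_{j\neq i}\mu_{ij}t_{ij}$. The coefficients $\mu_{ij}$ are positive. Their sum $\mu_i$ exceeds 1, by the strict triangle inequality and $d\ge3$.

**Step 2: the cones.** By Lemma 3.2, there is a pure cone $M$ with angle $\theta$ containing all the $v_i$. Each $\{v_i,v_j\}$ is an antipodal pair of $M$, so $t_{ij}\in M^*$. Define
$$p_i:=cv_i+s\xi_i,\qquad b_i(\eta):=\sin(\theta-\eta)v_i-\cos(\theta-\eta)\xi_i,$$
$$K_\eta:=\{x\in M:\langle x,b_i(\eta)\rangle\ge0\ \text{ for }i=1,\dots,d\}.$$
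We have $\langle v_i,b_i(0)\rangle=s>0$, and $\langle v_j,b_i(0)\rangle=sc(1-\langle t_{ij},\xi_i\rangle)>0$ for $j\ne i$. So, for small $\eta$, the $d$ new constraints hold strictly on a fixed neighborhood of each $v_j$. In particular, $K_\eta$ is proper and $\theta_{\max}(K_\eta)=\theta$.

Let $x\in M\cap S_E$. Since $p_i=\sum_j\mu_{ij}v_j-c(\mu_i-1)v_i$,
$$\langle x,p_i\rangle\ge c+c(\mu_i-1)(1-\langle x,v_i\rangle). \tag{10}$$
Since $\langle x,\xi_i\rangle\le\sin\angle(x,v_i)$ and $\angle(x,v_i)\le\theta$,
$$\langle x,b_i(\eta)\rangle\ge\sin\big(\theta-\eta-\angle(x,v_i)\big)\ge-\sin\eta. \tag{11}$$
For $\eta=0$, equality throughout (11) requires $x=p_i$. Hence each point of $M\cap S_E$ other than $p_1,\dots,p_d$ belongs to $K_\eta$ for all small $\eta$. By compactness, $\delta(K_\eta,M)\to0$. Therefore $\ell:=\theta_{\min}(K_\eta)$ tends to $\theta$.

**Step 3: the angular gap.** Let $\{u,v\}$ be a minor pair of $K_\eta$. It suffices to prove $\theta-\ell\le\eta+o(\eta)$ along sequences $\eta\to0$ for which $\ell<\theta$ and $u,v$ converge. We may pass to subsequences.

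If all new constraints are strict at a point $x\in K_\eta$, then $K_\eta$ and $M$ coincide near $x$, and so $K_\eta^*\cap x^\perp\subseteq M^*$. This cannot happen at both $u$ and $v$, since $\ell$ would then be a critical angle of $M$. We may thus assume that $\langle u,b_i(\eta)\rangle=0$ for a fixed $i$.

It follows that $u\to p_i$. Since $\ell\to\theta$, inequality (10) forces $v\to v_i$. Hence the new constraints are eventually strict at $v$, and $u\ominus v\in M^*$. By Proposition 6.1, $\mathrm{res}(M)=0$. So $M$ contains
$$v':=cv+s(u\ominus v)=\cos(\theta-\ell)\,u-\sin(\theta-\ell)\,(v\ominus u).$$
As $v\ominus u\to v_i\ominus p_i=b_i(0)$, inequality (11) gives
$$-\sin\eta\le\langle v',b_i(\eta)\rangle=-(1+o(1))\sin(\theta-\ell).$$
This proves the bound on $\mathrm{ag}(K_\eta)$.

**Step 4: the distance to purity.** Since $\kappa\le1$, we need only consider pure cones $P$ with $\varepsilon:=\delta(K_\eta,P)\le\eta$. Let $\theta+h$ be the angle of $P$, so that $|h|\le2\eta$. The implicit constants below do not depend on $P$.

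Suppose that $x_1,\dots,x_d\in P\cap S_E$ satisfy $x_i=v_i+O(\eta)$. For $i\ne j$,
$$\cos(\theta+h)\le\langle x_i,x_j\rangle=c+s\langle x_i,t_{ij}\rangle+s\langle x_j,t_{ji}\rangle+O(\eta^2).$$
Hence $-\langle x_i,t_{ij}\rangle-\langle x_j,t_{ji}\rangle\le h+O(\eta^2)$. Multiply by $\omega_{ij}$ and sum over $i<j$. The left-hand side becomes $-\sum_i\|F_i\|\langle x_i,\xi_i\rangle$, so (9) yields
$$\min_i\{-\langle x_i,\xi_i\rangle\}\le\kappa h+O(\eta^2). \tag{12}$$

We apply (12) to two families. First, choose $x_i\in P\cap S_E$ within angle $\varepsilon$ of $v_i$. This gives
$$-\varepsilon\le\kappa h+O(\eta^2). \tag{13}$$

For the second family, note that $b_i(\eta)\in K_\eta^*$. By Lemma 2.1(b), some $b_i'\in P^*\cap S_E$ is within angle $\varepsilon$ of $b_i(\eta)$. Since $f_P(b_i')\le\pi/2$, Lemma 2.3 gives $\angle(b_i',P)\le\pi/2-\theta-h$. (If $b_i'\in P$, this is trivial for small $\eta$.) So there is $x_i\in P\cap S_E$ with
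$$\sin(\theta-\eta)\langle x_i,v_i\rangle-\cos(\theta-\eta)\langle x_i,\xi_i\rangle\ge\sin(\theta+h-\varepsilon). \tag{14}$$
As $\langle x_i,v_i\rangle\le1$, we deduce that
$$-\langle x_i,\xi_i\rangle\ge\eta+h-\varepsilon-O(\eta^2). \tag{15}$$

We must check that $x_i=v_i+O(\eta)$. Each number $\langle x_i,t_{ij}\rangle$ is at least $-\varepsilon$, because $t_{ij}\in K_\eta^*$. By (15), their positive combination $\langle x_i,\xi_i\rangle$ is at most $O(\eta)$. Hence each of them is $O(\eta)$, and so is the component of $x_i$ in $v_i^\perp$. Inequality (14) then gives $\langle x_i,v_i\rangle>0$, as required. Now (12) and (15) yield
$$\eta+h-\varepsilon\le\kappa h+O(\eta^2). \tag{16}$$

Multiply (13) by $1-\kappa$ and (16) by $\kappa$, and add. The terms in $h$ cancel, leaving $\kappa\eta-\varepsilon\le O(\eta^2)$. □

**Example 7.2.** The same cones show that the square root in Theorem 1.3(d) is needed. Fix a unit vector $e$ orthogonal to $v_1$ and $\xi_1$. The numbers $\langle e,t_{1j}\rangle$ are not all zero, and a positive combination of them vanishes. So $\langle e,t_{1j}\rangle<0$ for some $j$.

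Define an acute angle $\lambda$ by $\cos\lambda=\tan(\theta-\eta)/\tan\theta$. It is of exact order $\sqrt\eta$. For small $\eta$, the vector $\xi:=(\cos\lambda)\xi_1+(\sin\lambda)e$ is a positive combination of $t_{12},\dots,t_{1d}$. Since $\mathrm{res}(M)=0$, the vector $u:=cv_1+s\xi$ belongs to $M$.

We have $\langle u,b_1(\eta)\rangle=0$ and $u\to p_1$. By (10), $p_1$ differs from $p_2,\dots,p_d$, so the other constraints hold at $u$ for small $\eta$. Thus $u\in\Sigma_{K_\eta}$, and
$$q:=cu+s\,b_1(\eta)=v_1+cs\lambda e+O(\eta)$$
is of the form (2). Therefore
$$\mathrm{res}(K_\eta)\ge-\langle q,t_{1j}\rangle\ge c_0\sqrt\eta$$
for some $c_0>0$ and all small $\eta$, while $\mathrm{ag}(K_\eta)\le\eta+o(\eta)$. □

## 8. By way of conclusion

It remains to put the pieces together.

- Theorem 1.5 was proved in Section 4.
- Inequality (3) of Theorem 1.4 is in Proposition 5.2. For $\theta<\pi/2$, the cones of Proposition 7.1 are nonpure for small $\eta$. That proposition and (3) show that $\mathrm{dp}(K_\eta)/\mathrm{ag}(K_\eta)\to\min\{1,\kappa_d(\theta)\}$. For $\theta>\pi/2$, pass to dual cones by (1) and Lemma 2.1(b). For $\theta=\pi/2$, take a diagonal sequence and use the continuity of $\kappa_d$.
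- Theorem 1.3(a) follows from Proposition 5.2 and the bound $\kappa_d\le\frac12\sqrt{d-1}$. Its constants are optimal by Example 5.3 and by Theorem 1.4 with $\theta=\pi/2$.
- Parts (b), (c) and (d) of Theorem 1.3 are Propositions 6.1 and 6.2. The last two optimality assertions are Examples 6.3 and 7.2.

We have not determined the best numerical constants in the lower bounds of (b) and (c), nor those in (d). Inequality (5) and Example 3.3 give a sharp substitute for the lower bound in (b) when $d\ge4$, $\theta_{\max}(K)<\pi/2$, and $\theta_{\min}(K)$ is sufficiently close to $\theta_{\max}(K)$.
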